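# Trading Bias for Rank: Sharp Stein-type approximations of the GLM Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian covariates, the expected Hessian of a *Generalized Linear Model* (GLM) is a rank-one update of a multiple of the covariance matrix. Erdogdu's Newton-Stein method applies this formula to general covariates, at the price of a bias that does not vanish as the sample grows. We ask whether one can pay with rank instead: what rank must be added to a diagonal matrix to reproduce the Hessian within $\epsilon$? We answer this question for logistic regression with independent standardized covariates. Over all dimensions, all such distributions and all coefficient vectors of norm at most $R$, the worst-case rank is of exact order $\min\{1/\epsilon,(R^2/\epsilon)^{1/3}\}$. For symmetric Bernoulli covariates and unrestricted coefficients, it is $\exp(\Theta(\sqrt{\log(1/\epsilon)}))$. For sub-gaussian covariates and bounded coefficients, an explicit update of rank $O(\log^2(1/\epsilon))$ suffices. It yields a Newton-Stein iteration whose convergence rate has no Gaussian approximation term.

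## 1 Introduction

Generalized Linear Models (GLMs) are among the most widely used regression models, and they are often fitted with many more observations than coefficients, $n\gg p\gg1$. The negative log-likelihood $\ell$ is then commonly minimized by steps

$$\beta\leftarrow\beta-\gamma Q\nabla\ell(\beta),\tag{1.1}$$

in which $Q^{-1}$ stands in for the Hessian. Forming the Hessian takes $O(np^2)$ operations, whereas the gradient takes only $O(np)$.

Erdogdu [Erd15] closed this gap with a Gaussian identity. If the covariates are $\mathsf N_p(0,\Sigma)$, the expected Hessian equals

$$\mu_2(\beta)\,\Sigma+\mu_4(\beta)\,\Sigma\beta\beta^T\Sigma\tag{1.2}$$

for two scalars that are cheap to estimate. His *Newton-Stein method* inverts an estimate of (1.2). Its iterates approach the minimizer $\beta_*$ according to

$$\|\hat\beta^{t+1}-\beta_*\|_2\le\tau_1\|\hat\beta^t-\beta_*\|_2+\tau_2\|\hat\beta^t-\beta_*\|_2^2.\tag{1.3}$$

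The coefficient $\tau_1$ contains a distance $\mathfrak D(x,z)$ between the covariates and a Gaussian vector, which no amount of data reduces. This bias is real. For independent three-valued covariates, (1.2) can be indefinite (Section 5).

What makes (1.2) useful is that it is a low-rank update of an easily inverted matrix, and the rank need not be one. This suggests a question. *Can the bias be removed by raising the rank, and at what exchange rate?*

We call the smallest rank that must be added to a diagonal matrix to match the expected Hessian within $\epsilon$ its *Stein rank*. We study it for covariates with independent coordinates, and for their spiked transformations. The results are as follows.

- With only finite variances and $\|\beta\|_2\le R$, the Stein rank is $O(\min\{1/\epsilon,(R^2/\epsilon)^{1/3}\})$ in every dimension. For logistic regression, this is sharp in both $\epsilon$ and $R$.
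- If each covariate takes each of its values with probability at least $\alpha$, the Stein rank is at most $\alpha^{-1}\exp(C\sqrt{\log(1/\epsilon)})$ for *every* $\beta$. Random signs attain this bound up to the constant $C$. Their worst-case rank is thus smaller than every power of $1/\epsilon$, but larger than every power of $\log(1/\epsilon)$.
- For sub-gaussian covariates and bounded $\beta$, we give an algorithm that satisfies (1.3) with $\tau_1=O(\sqrt{p\log(n)/n})$ and $\tau_2=O(1)$. An iteration costs $O(np)$ when $p\ge\log^2n$.

After a review of related work and notation, Section 2 describes the model. Section 3 gives the identity that replaces (1.2), and the resulting algorithm. Section 4 states the theorems, Section 5 illustrates the role of the assumptions, and Section 6 lists what remains open. All proofs are in the Appendix.

### 1.1 Related work

Previous extensions of Stein-type formulas in this setting keep the Gaussian form and bound its error. Erdogdu, Bayati and Dicker [EBD16] treat the first order identity by zero-bias transformations, assuming that $\beta$ is well spread. Hall and Li [HL93], Leeb [Lee13], and Steinberger and Leeb [SL18] show that conditional moments given $\langle x,\beta\rangle$ are nearly Gaussian for most directions $\beta$. They allow dependent coordinates. In all these results the accuracy is dictated by the dimension and the direction. Here $p$ and $\beta$ are arbitrary, and the accuracy is a free parameter. A classical rank-one relative of our results is Hájek's approximation for the covariance of Bernoulli variables conditioned on their sum [Háj64]. Limiting spectra of GLM Hessians are studied in [LM21].

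Diagonal plus low-rank decompositions originate in factor analysis. The works [SCPW12, MMW19, FDHS25] study how to compute one for a given matrix, whereas we ask when one exists. For the Hessians considered here, the only earlier dimension-free bound we know is the rank $2/\epsilon^2$ that follows from Bessel's inequality (Section 4.1).

Our proofs use several known ideas. Lemma C.1 passes from off-diagonal blocks to the whole matrix. It is a quantitative relative of the Johnson–Parrott theorem [JP72], and its proof applies a leave-one-out argument in the style of [CLM+15] to ridge leverage scores [AM15]. Bounding singular values by piecewise polynomial approximation is classical [BS77]. For discrete covariates, we study sums of level sets of a characteristic function, as in Halász's method and inverse Littlewood–Offord theory [Hal77, TV09, NV11]. The conclusion that such a set is low-dimensional is in the spirit of Chang's lemma [Cha02]. The passage from Hessian error to (1.3) follows [Erd15, EM15], and uniform concentration of the sample Hessian is standard [MBM18].

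### 1.2 Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. For $A,B\subset[p]=\{1,\dots,p\}$, the submatrix of $M$ with rows $A$ and columns $B$ is $M_{AB}$. Transposition does not include complex conjugation. The ball of radius $R$ is $B_p(R)$, and $\mathcal P_{B_p(R)}$ is the projection onto it. For a set, $|\cdot|$ is its cardinality or its Lebesgue measure. Positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

## 2 Generalized Linear Models

A GLM with cumulant generating function $\phi$ has negative log-likelihood

$$\ell(\beta)=\frac1n\sum_{i=1}^n\big[\phi(\langle x_i,\beta\rangle)-y_i\langle x_i,\beta\rangle\big].$$

Let the $x_i$ be i.i.d. copies of $x=(\xi_1,\dots,\xi_p)^T$, and put $f=\phi^{(2)}$. The expected Hessian is

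$$H(\beta)=\mathbb E\big[xx^Tf(\langle x,\beta\rangle)\big].$$

The scalars in (1.2) are $\mu_2=\mathbb Ef(\langle x,\beta\rangle)$ and $\mu_4=\mathbb Ef^{(2)}(\langle x,\beta\rangle)$. We make no assumption on the responses. The following condition is in force throughout.

**Assumption 1.** The function $f$ extends holomorphically to a neighborhood of the strip $|\operatorname{Im}z|\le1$, and $|f(z)|\le e^{-|\operatorname{Re}z|}$ on that strip.

Logistic regression satisfies it, since there $|f(a+\mathrm ib)|=1/(2\cosh a+2\cos b)$. By Cauchy's estimate, for real $w$ and integers $s\ge0$,

$$|f^{(s)}(w)|\le s!\,e^{1-|w|}.\tag{2.1}$$

Let $\hat f(\omega)=(2\pi)^{-1}\int f(w)e^{-\mathrm i\omega w}dw$. Moving the contour to an edge of the strip gives

$$|\hat f(\omega)|\le e^{-|\omega|}/\pi,\qquad f(w)=\int\hat f(\omega)e^{\mathrm i\omega w}d\omega.\tag{2.2}$$

In the logistic case, $\hat f(\omega)=\omega/(2\sinh\pi\omega)>0$.

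## 3 Newton-Stein Method of higher rank

For a single exponential, independence can take the place of Gaussian integration by parts. Fix $\beta$ and define

$$\psi_j(\omega)=\mathbb E\,e^{\mathrm i\omega\beta_j\xi_j},\qquad g_j(\omega)=\mathbb E[\xi_je^{\mathrm i\omega\beta_j\xi_j}],\qquad h_j(\omega)=\mathbb E[\xi_j^2e^{\mathrm i\omega\beta_j\xi_j}],\qquad\psi=\prod_j\psi_j.$$

**Lemma 3.1 (Stein-type lemma).** *Let $x$ have independent coordinates with finite variances. If $\psi(\omega)\ne0$, then*

$$\mathbb E\big[xx^Te^{\mathrm i\omega\langle x,\beta\rangle}\big]=\psi(\omega)\big\{\operatorname{diag}(v(\omega))+u(\omega)u(\omega)^T\big\},\tag{3.1}$$

*where $u_j=g_j/\psi_j$ and $v_j=h_j/\psi_j-u_j^2$. If $\psi_j(\omega)=0$ for some $j$, the off-diagonal entries of the left side vanish outside row $j$ and column $j$.*

This elementary identity explains the rank one in (1.2). For standard Gaussian covariates, $u(\omega)=\mathrm i\omega\beta$, so all frequencies contribute the same direction. In general $u(\omega)$ traces a curve, and the issue is how many dimensions it effectively occupies.

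For the algorithm, suppose that $\|\beta\|_2\le R$ and

$$\mathbb Ee^{s\xi_j}\le e^{K^2s^2/2}\qquad\text{for all }s\in\mathbb R,\ j\in[p].\tag{3.2}$$

Given $0<\epsilon\le1/e$, put $T=\log(1/\epsilon)$, $b=T+2KR\sqrt T$, $\eta=\pi/b$ and $k=\lceil T/\eta\rceil$. We replace $f$ by the real trigonometric polynomial

$$f_\epsilon(w)=\eta\sum_{|l|\le k}\hat f(l\eta)\,e^{\mathrm il\eta w}.\tag{3.3}$$

The identity (3.1) involves only the one-dimensional marginals of $x$, which we estimate from a sub-sample.

> **Algorithm 1: Newton-Stein method of higher rank**
>
> **Input:** $\hat\beta^0\in B_p(R)$, $\epsilon$, $|S|$, $K$, $R$.
>
> 1. Choose $S\subset[n]$ independently of the data, and let $\bar x_j=|S|^{-1}\sum_{i\in S}x_{ij}$.
> 2. Let $\tilde{\mathbb E}$ denote expectation over a vector $\tilde x$ with independent coordinates, the $j$-th having the empirical distribution of $(x_{ij}-\bar x_j)_{i\in S}$.
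> 3. For $t=0,1,\dots$, use Lemma 3.1 to write
> $$\tilde H(\hat\beta^t)=\tilde{\mathbb E}\big[\tilde x\tilde x^Tf_\epsilon(\langle\tilde x,\hat\beta^t\rangle)\big]$$
> in diagonal plus low-rank form, and set
> $$\hat\beta^{t+1}=\mathcal P_{B_p(R)}\big(\hat\beta^t-\tilde H(\hat\beta^t)^{-1}\nabla\ell(\hat\beta^t)\big).$$
>
> **Output:** the last iterate.

The low-rank part has rank at most $4k+2$, and its factors cost $O(|S|pk)$ operations. If $\tilde H$ is invertible, its diagonal part has at most $4k+2$ zeros. These can be replaced by ones, with the correction moved to the low-rank part. The Woodbury formula then applies, so one iteration costs

$$O(np+|S|pk+pk^2+k^3).\tag{3.4}$$

## 4 Theoretical results

We first define the Stein rank, and then treat three classes of covariates.

### 4.1 Preliminaries

We call $x$ a *product design* if its coordinates are independent, with mean zero and variance one. They need not be identically distributed.

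**Definition 1.** For a real symmetric matrix $M$, let

$$\mathsf k_\epsilon(M)=\min\big\{\operatorname{rank}L:\ \|M-D-L\|_2\le\epsilon\text{ for some diagonal }D\big\},$$

where $D$ and $L$ are real. The *Stein rank* at $\beta$ is $\mathsf k_\epsilon(H(\beta))$.

By spectral truncation, $L$ can be taken symmetric. For a product design, the variables $\xi_j\xi_l$ with $j<l$ are orthonormal. By Bessel's inequality, the off-diagonal part of $H(\beta)$ has squared Frobenius norm at most $2$. This gives the baseline $\mathsf k_\epsilon(H(\beta))\le2/\epsilon^2$.

Bounds on the Stein rank carry over to the $r$-spiked covariances used in [Erd15]. Let the covariates be $\Sigma^{1/2}x$, where $x$ is a product design and $\Sigma-\sigma^2I$ has rank $r$. Their expected Hessian is $\Sigma^{1/2}H(\Sigma^{1/2}\beta)\Sigma^{1/2}$. An $\epsilon$-approximation $D+L$ of the middle factor gives an approximation of the product whose error lies between $-\epsilon\Sigma$ and $\epsilon\Sigma$. Since $\Sigma^{1/2}-\sigma I$ has rank $r$, this approximation equals $\sigma^2D$ plus a matrix of rank at most $\operatorname{rank}L+2r$.

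### 4.2 Covariates with finite variance

**Theorem 4.1.** *There are absolute constants $c,C$ such that the following hold for $0<\epsilon\le c$ and $1\le R\le\infty$.*

*(i) For every $p$, every product design and every $\beta\in B_p(R)$,*

$$\mathsf k_\epsilon(H(\beta))\le C\min\Big\{\frac1\epsilon,\ \Big(\frac{R^2}\epsilon\Big)^{1/3}\Big\}.$$

*(ii) For logistic regression, there are $p$, a design of i.i.d. standardized Bernoulli variables, and $\beta\in B_p(R)$ with*

$$\mathsf k_\epsilon(H(\beta))\ge c\min\Big\{\frac1\epsilon,\ \Big(\frac{R^2}\epsilon\Big)^{1/3}\Big\}.$$

Thus, for bounded coefficients, an update of rank $k$ leaves a bias of order at most $k^{-3}$, however far the covariates are from Gaussian.

The proof splits the coordinates into two groups at random. The block of $H(\beta)$ between the groups is governed by the two-variable kernel $f(a+b)$, whatever the dimension. We then show that low effective rank of these blocks forces the whole matrix to be nearly diagonal plus low rank. The extremal designs consist of rare binary features.

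### 4.3 Discrete covariates

When no value is rare, the rank is far smaller, even without a bound on $\beta$.

**Theorem 4.2.** *There are absolute constants $c,C$ such that the following hold for $0<\epsilon\le c$.*

*(i) Let $x$ be a product design in which each coordinate takes finitely many values, each with probability at least $\alpha$. For every $p$ and every $\beta\in\mathbb R^p$,*

$$\mathsf k_\epsilon(H(\beta))\le\alpha^{-1}\exp\big(C\sqrt{\log(1/\epsilon)}\big).$$

*(ii) For logistic regression, there are $p$ and $\beta\in\mathbb R^p$ such that the uniform design on $\{-1,1\}^p$ has*

$$\mathsf k_\epsilon(H(\beta))\ge\exp\big(c\sqrt{\log(1/\epsilon)}\big).$$

The power of $\alpha$ cannot be improved. Indeed, the example in Theorem 4.1(ii) with $R=\infty$ has $\alpha$ of order $\epsilon$ and Stein rank of order $1/\alpha$.

The square root comes from balancing two costs. We set aside $\alpha^{-1}e^{O(d)}$ coordinates, and show that the relevant part of the remaining curve $u(\omega)$ is nearly a polynomial image of a low-dimensional space. For $d$ of order $\sqrt{\log(1/\epsilon)}$, both the degree and the number of variables are at most $d$. The polynomial therefore has at most $4^d$ monomials.

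### 4.4 Sub-gaussian covariates

**Theorem 4.3.** *Let $x$ be a product design satisfying (3.2), let $1\le R<\infty$, and suppose that $f>0$ on $\mathbb R$. There are constants $c,C$, depending only on $K$, $R$ and $f$, with the following properties.*

*(i) For $0<\epsilon\le1/e$ and $\beta\in B_p(R)$, we have $\mathsf k_\epsilon(H(\beta))\le C\log^2(1/\epsilon)$.*

*(ii) Suppose that $\epsilon\ge1/n$ and*

$$\varrho:=\epsilon+\sqrt{\frac{\log n}{|S|}}+\sqrt{\frac{p\log n}n}\le c.$$

*With probability at least $1-2/n^2$, the matrix $\tilde H(\beta)$ is positive definite throughout $B_p(R)$. On the same event, if $\ell$ has a minimizer $\beta_*$ over $\mathbb R^p$ that lies in $B_p(R)$, then Algorithm 1 satisfies (1.3) for all $t$, with*

$$\tau_1=C\varrho,\qquad\tau_2=C.$$

In contrast with [Erd15], $\tau_1$ has no term $\mathfrak D(x,z)$, and invertibility along the iterates is proved rather than assumed. The sub-sampling error also has no factor of $p$. These gains rely on independence, which [Erd15] does not assume. If $\tau_1\le1/4$ and $\|\hat\beta^0-\beta_*\|_2\le1/(4\tau_2)$, the iterates converge, with asymptotic contraction factor at most $\tau_1$.

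### 4.5 Algorithm parameters

Balancing the three terms in $\varrho$ gives the following choices.

- **Sub-sample size:** $|S|=\lceil n/p\rceil$. This may be much smaller than $p$.
- **Rank:** $\epsilon=\sqrt{p/n}$, so that $k=O(\log^2(n/p))$.
- **Step size:** $\gamma=1$, as in Algorithm 1.

Then $\tau_1=O(\sqrt{p\log(n)/n})$. By (3.4), an iteration costs $O(np)$ when $p\ge\log^2n$.

## 5 Examples

All three examples concern logistic regression. Let $\zeta$ take the values $0,\sqrt2,-\sqrt2$ with probabilities $1/2,1/4,1/4$.

**The rank-one formula can fail for every step size.** Let the coordinates be i.i.d. copies of $\zeta$, and let the true coefficient vector be $\beta=3e_1$. Since $f^{(2)}=f-6f^2$, the eigenvalue of (1.2) along $e_1$ is

$$\mathbb E[10f(3\zeta)-54f(3\zeta)^2]\le-\tfrac7{16}+5e^{-3\sqrt2}<0.$$

However, $H(\beta)$ is diagonal and positive definite. Consider (1.1) with exact expectations and with $Q$ the inverse of (1.2). Its Jacobian at the minimizer is $I-\gamma QH(\beta)$, which has an eigenvalue above one for every $\gamma>0$.

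**The diagonal must be chosen with care.** Let $x$ be standard Gaussian and $\beta=p^{-1/2}(1,\dots,1)^T$. Then $\mu_4=-\int\omega^2\hat f(\omega)e^{-\omega^2/2}d\omega$ is a nonzero constant. The off-diagonal part of $H(\beta)$ has the eigenvalue $-\mu_4/p$ with multiplicity $p-1$. Taking $D$ to be the diagonal of $H(\beta)$ can therefore require rank of order $1/\epsilon$, although the Stein rank is at most one.

**Sub-gaussianity alone is not enough.** Let $x=(\zeta,z,z')$ with $z,z'\in\mathbb R^m$. Given $\zeta$, let the pairs $(z_j,z_j')$ be independent standard bivariate Gaussians with correlation $(\zeta^2-1)/2$. This design is isotropic and sub-gaussian, uniformly in $m$. At $\beta=e_1$, the block of $H(\beta)$ between $z$ and $z'$ equals $\frac14(f(\sqrt2)-f(0))I$. Hence the Stein rank is at least $(p-1)/2$ for a fixed $\epsilon>0$.

## 6 Discussion

For independent covariates, the bias of the Newton-Stein Hessian can be exchanged for rank at a rate that does not depend on the dimension. We determined this rate up to constants under finite variances, and up to the constant in the exponent for random signs.

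Several questions remain. We do not know the optimal power of the logarithm in Theorem 4.3(i). Theorems 4.1 and 4.2 concern the expected Hessian, and we have not given a fast estimator attaining their ranks. Finally, the convergence guarantee for Algorithm 1 is local, and it requires knowing a basis in which the covariates are independent. It would be useful to learn that basis from the data.

## A Proof of the Stein-type lemma

By independence, the $(j,l)$ entry of $\mathbb E[xx^Te^{\mathrm i\omega\langle x,\beta\rangle}]$ is

$$g_jg_l\prod_{s\ne j,l}\psi_s\quad(j\ne l),\qquad\qquad h_j\prod_{s\ne j}\psi_s\quad(j=l).\tag{A.1}$$

Both claims follow. ∎

## B Preliminary inequalities

For a real matrix $G$, define its effective rank at scale $\epsilon$ by

$$\operatorname{df}_\epsilon(G)=\sum_i\frac{\sigma_i(G)^2}{\sigma_i(G)^2+\epsilon^2}=\operatorname{Tr}\big[G^T(\epsilon^2I+GG^T)^{-1}G\big].$$

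An empty matrix has effective rank zero.

**Lemma B.1.**

1. *At most $2\operatorname{df}_\epsilon(G)$ singular values of $G$ exceed $\epsilon$.*
2. *For every $G_0$, we have $\operatorname{df}_\epsilon(G)\le\operatorname{rank}G_0+\|G-G_0\|_F^2/\epsilon^2$.*
3. *If the columns, or the rows, of $G$ are divided between $G_1$ and $G_2$, then $\operatorname{df}_\epsilon(G)\le\operatorname{df}_\epsilon(G_1)+\operatorname{df}_\epsilon(G_2)$.*
4. *If $A\cap B=\emptyset$ and $\sigma_m(M_{AB})>\epsilon$, then $\mathsf k_\epsilon(M)\ge m$.*

*Proof.* Each singular value above $\epsilon$ contributes at least $1/2$, which gives part 1. For part 2, bound the first $\operatorname{rank}G_0$ terms by one and the others by $\sigma_i^2/\epsilon^2$, and apply the Eckart–Young theorem. Part 3 for columns follows from the trace formula, since $GG^T\succeq G_aG_a^T$ for $a=1,2$. For rows, transpose. For part 4, note that $D_{AB}=0$, so that $\|M-D-L\|_2\le\epsilon$ implies $\|M_{AB}-L_{AB}\|_2\le\epsilon$. ∎

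We also use two standard facts from [Ver10, Proposition 5.16 and Lemmas 5.2, 5.4].

*Bernstein's inequality.* Let $x$ be a product design satisfying (3.2), and let $v$ be a unit vector. If $Z_1,\dots,Z_m$ are i.i.d. complex variables with $|Z_i|\le\langle v,x_i\rangle^2$, then

$$\mathbb P\Big(\Big|\frac1m\sum_iZ_i-\mathbb EZ_1\Big|>a\Big)\le4e^{-c_Km\min(a,a^2)}.\tag{B.1}$$

*Nets.* The ball and the sphere of radius $R$ have $\delta$-nets with at most $(1+2R/\delta)^p$ points. A symmetric matrix satisfies $\|M\|_2\le2\max_v|v^TMv|$, where $v$ ranges over a $1/4$-net of the unit sphere.

## C Main lemmas

### C.1 From off-diagonal blocks to the whole matrix

**Lemma C.1.** *Let $M$ be a real symmetric $p\times p$ matrix. Let $A$ be a uniformly random subset of $[p]$, with complement $B$. There is a diagonal matrix $D$ such that*

$$\operatorname{df}_\epsilon(M-D)\le4\,\mathbb E\operatorname{df}_\epsilon(M_{AB}).$$

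*Consequently, $\mathsf k_\epsilon(M)\le8\,\mathbb E\operatorname{df}_\epsilon(M_{AB})$.*

*Proof.* By scaling, take $\epsilon=1$ and drop the subscript. Put $G=M_{AB}$ and $\Omega=I+GG^T$. For every $j\in[p]$, define

$$G_j=M_{A\setminus j,\,B\setminus j},\qquad c_j=M_{A\setminus j,\,j},\qquad s_j=c_j^T(I+G_jG_j^T)^{-1}c_j,\qquad\lambda_j=\frac{s_j}{1+s_j}.$$

If $j\in B$, then $c_j$ is a column of $G$ and $\Omega=I+G_jG_j^T+c_jc_j^T$. The Sherman–Morrison formula gives $\lambda_j=c_j^T\Omega^{-1}c_j$. Hence $\sum_{j\in B}\lambda_j=\operatorname{df}(G)$. Each $\lambda_j$ is a function of $A\setminus j$, so it is independent of the event $j\in A$. Therefore

$$\mathbb E\sum_{j\in A}\lambda_j=\mathbb E\sum_{j\in B}\lambda_j=\mathbb E\operatorname{df}(G).\tag{C.1}$$

If $j\in A$, the principal submatrix of $\Omega$ on $A\setminus j$ is $I+G_jG_j^T$. Let $z_j\in\mathbb R^A$ be the vector $(I+G_jG_j^T)^{-1}c_j$ with a zero inserted in position $j$, and put $w_j=\Omega z_j$. Then $w_j$ agrees with $c_j$ outside position $j$, and

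$$w_j^T\Omega^{-1}w_j=z_j^T\Omega z_j=s_j.$$

We can thus choose $D_{jj}$ for $j\in A$ so that the columns of $(M-D)_{AA}$ are the vectors $w_j$.

Let $\Omega'=\Omega+\sum_{j\in A}w_jw_j^T$. Since $\Omega'\succeq\Omega+w_jw_j^T\succeq\Omega$, another use of Sherman–Morrison gives

$$\operatorname{df}\big((M-D)_{A,[p]}\big)=\operatorname{Tr}(G^T\Omega'^{-1}G)+\sum_{j\in A}w_j^T\Omega'^{-1}w_j\le\operatorname{df}(G)+\sum_{j\in A}\lambda_j.$$

By (C.1), the right side has expectation $2\,\mathbb E\operatorname{df}(G)$.

Now choose $D_{jj}$ for $j\in B$ by the same rule, with $A$ and $B$ interchanged. This leaves the rows in $A$ unchanged and gives the same expected bound for the rows in $B$. By Lemma B.1(3), we obtain $\mathbb E\operatorname{df}(M-D)\le4\,\mathbb E\operatorname{df}(G)$, so some realization of $D$ satisfies the claim. The last assertion follows from Lemma B.1(1). ∎

### C.2 Off-diagonal blocks of the Hessian

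**Lemma C.2.** *Let $x$ be a product design, $\beta\in B_p(R)$, $R\ge1$ and $0<\epsilon\le1$. For every partition $[p]=A\cup B$,*

$$\operatorname{df}_\epsilon(H(\beta)_{AB})\le C\min\{1/\epsilon,\ (R^2/\epsilon)^{1/3}\}.$$

*Proof.* Put $U=\langle x_A,\beta_A\rangle$ and $V=\langle x_B,\beta_B\rangle$, so the block is $G=\mathbb E[x_Ax_B^Tf(U+V)]$. For $m\in\mathbb Z$, let $I_m=[m-\frac12,m+\frac12)$ and

$$a_m=\big(\mathbb P(U\in I_m)\ \mathbb Ee^{-2|m+V|}\big)^{1/2}.$$

Bounding this geometric mean by the arithmetic mean gives

$$\sum_ma_m\le C,\qquad\sum_m(1+|m|)^2a_m\le C(1+\mathbb EU^2+\mathbb EV^2)\le CR^2.\tag{C.2}$$

Let $l_m$ be the least nonnegative integer with $2^{-l_m}a_m\le\epsilon$. Only finitely many $l_m$ are nonzero. Define

$$F(U,V)=\sum_m\mathbf 1\{U\in I_m\}\sum_{s<l_m}(U-m)^s\frac{f^{(s)}(m+V)}{s!},\qquad G_0=\mathbb E[x_Ax_B^TF(U,V)].$$

Since $x_A$ and $x_B$ are independent, each term contributes rank at most one. Thus $\operatorname{rank}G_0\le\sum_ml_m$.

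By (2.1), on the event $U\in I_m$ we have

$$|f(U+V)-F(U,V)|\le2^{1-l_m}e^{1-|m+V|}.$$

The products $\xi_j\xi_l$ with $j\in A$ and $l\in B$ are orthonormal. Bessel's inequality therefore yields

$$\|G-G_0\|_F^2\le\mathbb E|f(U+V)-F(U,V)|^2\le4e^2\sum_m4^{-l_m}a_m^2\le4e^2\sum_m\min(\epsilon^2,a_m^2).$$

Both $l_m$ and $\min(1,a_m^2/\epsilon^2)$ are at most $2\log_2(1+a_m/\epsilon)$. By Lemma B.1(2),

$$\operatorname{df}_\epsilon(G)\le C\sum_m\log(1+a_m/\epsilon).$$

The first bound in (C.2) shows that this is at most $C/\epsilon$.

For finite $R$, use the inequality $\log(1+y)\le\lambda y+\max\{0,\log(1/\lambda)\}$, which holds for $y\ge0$ and $\lambda>0$. In the $m$-th term, take $\lambda=(1+|m|)^2/N^2$, where $N$ is a positive integer. Then

$$\sum_m\log(1+a_m/\epsilon)\le\frac{CR^2}{\epsilon N^2}+4\log\frac{N^N}{N!}\le\frac{CR^2}{\epsilon N^2}+4N.$$

Choosing $N=\lceil(R^2/\epsilon)^{1/3}\rceil$ completes the proof. ∎

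## D Proofs of the main theorems

### D.1 Proof of Theorem 4.1

Part (i) follows from Lemmas C.1 and C.2.

For part (ii), let $m\ge1$ and $0<q\le1/(2m)$. Let $b_1,\dots,b_{2m}$ be i.i.d. Bernoulli$(q)$ variables, and set $\xi_j=(b_j-q)/\sqrt{q(1-q)}$. Choose

$$\beta_j=-\beta_{m+j}=(m+j)\sqrt{q(1-q)},\qquad j\in[m].$$

Then $\|\beta\|_2^2\le8qm^3$. Moreover, $\langle x,\beta\rangle=U-U'$, where $U=\sum_{j\le m}(m+j)b_j$ and $U'$ is the corresponding sum over the last $m$ variables.

Let $G$ be the block of $H(\beta)$ between the first and the last $m$ coordinates. For a unit vector $a\in\mathbb R^m$, put $Z=\sum_{j\le m}a_j\xi_j$. The function $\hat f$ is positive, and is at least $\hat f(\pi)$ on $[-\pi,\pi]$. Since $U$ is integer-valued, Parseval's identity gives

$$a^TGa=\int\hat f(\omega)\big|\mathbb E[Ze^{\mathrm i\omega U}]\big|^2d\omega\ge c_1\sum_{s\in\mathbb Z}\big(\mathbb E[Z\mathbf 1\{U=s\}]\big)^2,\qquad c_1=2\pi\hat f(\pi).$$

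The event $U=0$ means that $b_1=\dots=b_m=0$, and has probability at least $1/2$. The event $U=m+j$, for $j\in[m]$, means that only $b_j$ among these variables equals one. It has probability at least $q/2$. On these events $Z$ takes constant values $z_0$ and $z_j=z_0+a_j/\sqrt{q(1-q)}$. Using $mq^2\le1$, we get

$$a^TGa\ge\frac{c_1}4\Big(z_0^2+q^2\sum_{j=1}^mz_j^2\Big)\ge\frac{c_1q^2}4\sum_{j=1}^m(z_0^2+z_j^2)\ge\frac{c_1q^2}8\sum_{j=1}^m(z_j-z_0)^2\ge\frac{c_1q}8.$$

Hence $\sigma_m(G)\ge c_1q/8$. Take

$$q=16\epsilon/c_1,\qquad m=\Big\lfloor\tfrac12\min\{1/q,\ (R^2/q)^{1/3}\}\Big\rfloor.$$

If $\epsilon\le c_1/128$, then $m\ge1$, $mq\le1/2$ and $\|\beta\|_2\le R$. Lemma B.1(4) gives $\mathsf k_\epsilon(H(\beta))\ge m$. ∎

### D.2 Proof of Theorem 4.2(i)

In this proof, set

$$T=10+\log(1/\epsilon),\qquad d=\lceil\sqrt T\rceil,\qquad N=20^d,\qquad\delta=\frac1{4Nd}.$$

Since $d\ge4$, we have $d(d-1)\ge3T/4$, and therefore

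$$N^{d-1}\ge e^{2T}.\tag{D.1}$$

**Step 1: the frequencies that matter.** Let $M(\omega)$ be the off-diagonal part of $\mathbb E[xx^Te^{\mathrm i\omega\langle x,\beta\rangle}]$. The off-diagonal part of $H(\beta)$ is $\int\hat f(\omega)M(\omega)d\omega$. With $\xi_j'$ an independent copy of $\xi_j$, define

$$\nu_j(\omega)^2=1-|\psi_j(\omega)|^2=\tfrac12\mathbb E\big|e^{\mathrm i\omega\beta_j(\xi_j-\xi_j')}-1\big|^2,\qquad\nu^2=\sum_j\nu_j^2.$$

The nonnegative functions $\nu_j$ and $\nu$ are continuous and even. They are subadditive, by Minkowski's inequality and the bound $|e^{\mathrm i(a+b)}-1|\le|e^{\mathrm ia}-1|+|e^{\mathrm ib}-1|$.

Since $\xi_j$ is standardized, Cauchy–Schwarz gives $|g_j|\le\nu_j\le1$. Also $|\psi_j|\le e^{-\nu_j^2/2}$. By (A.1), $|M_{jl}|\le\nu_j\nu_le^{1-\nu^2/2}$, so

$$\|M(\omega)\|_F\le\nu^2e^{1-\nu^2/2}\le4e^{-\nu(\omega)^2/4}.\tag{D.2}$$

For integers $r\ge1$, define the compact sets

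$$\Gamma_r=\{\omega:\ |\omega|\le rT,\ \nu(\omega)\le rT\},\qquad\Gamma=\Gamma_1.$$

They satisfy $\Gamma_r+\Gamma_s\subset\Gamma_{r+s}$ and $|\Gamma_r|\le2rT$. By (2.2) and (D.2),

$$\int_{\mathbb R\setminus\Gamma}|\hat f(\omega)|\,\|M(\omega)\|_F\,d\omega\le8e^{-T}.\tag{D.3}$$

If $|\Gamma|\le e^{-T}$, the integral over all of $\mathbb R$ is at most $12e^{-T}\le\epsilon$, and the Stein rank is zero. From now on, assume that $|\Gamma|>e^{-T}$.

**Step 2: removing exceptional coordinates.** There is an integer $1\le r\le4T$ with $|\Gamma_{r+1}|\le2|\Gamma_r|$. Otherwise we would have $10T^2\ge|\Gamma_{\lfloor4T\rfloor+1}|>2^{4T-1}e^{-T}$, which is false for $T\ge10$.

For $\omega\in\Gamma$, average the inequality $\nu_j(\omega)^2\le2\nu_j(\omega+s)^2+2\nu_j(s)^2$ over $s\in\Gamma_r$. This gives

$$\sup_{\omega\in\Gamma}\nu_j(\omega)^2\le\rho_j:=\frac4{|\Gamma_r|}\int_{\Gamma_{r+1}}\nu_j(s)^2ds,\qquad\sum_j\rho_j\le8(r+1)^2T^2\le200T^4.$$

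Let $J=\{j:\rho_j\le\alpha\delta^2/5\}$. Then

$$|[p]\setminus J|\le\frac{1000T^4}{\alpha\delta^2}\le\alpha^{-1}e^{C\sqrt T}.\tag{D.4}$$

For $j\in J$, fix a value $b_j$ of $\xi_j$. For each value $a$ of $\xi_j$, let $y_{j,a}(\omega)\in(-\pi,\pi]$ be the residue of $\omega\beta_j(a-b_j)$ modulo $2\pi$. The quantity $\nu_j^2$ is the variance of $e^{\mathrm i\omega\beta_j\xi_j}$. Keeping only the contributions of $a$ and $b_j$ to this variance gives

$$\nu_j^2\ge\frac\alpha2\big|e^{\mathrm iy_{j,a}}-1\big|^2\ge\frac\alpha5y_{j,a}^2.$$

Hence the vector $y(\omega)=(y_{j,a}(\omega))_{j\in J,\,a}$ satisfies $\|y(\omega)\|_\infty\le\delta$ on $\Gamma$. In particular, it is continuous there.

The map $y$ also preserves short integer relations. For $\omega_i\in\Gamma$ and integers $n_i$ with $\sum_i|n_i|\le1/\delta$,

$$\sum_in_i\omega_i=0\quad\Longrightarrow\quad\sum_in_iy(\omega_i)=0.\tag{D.5}$$

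Indeed, each coordinate of the second sum is a multiple of $2\pi$ and has modulus at most one.

**Step 3: the space $\mathcal Y=\operatorname{span}y(\Gamma)$ has dimension less than $d$.** Suppose that its dimension is $d'\ge d$. Choose $\omega_1,\dots,\omega_{d'}\in\Gamma$ to maximize the volume spanned by $y(\omega_1),\dots,y(\omega_{d'})$. By Cramer's rule, every vector in $y(\Gamma)$ has all its coordinates in $[-1,1]$ in this basis.

Consider the $N^d$ translates

$$\Gamma+3\sum_{i=1}^dn_i\omega_i,\qquad n_i\in\{0,\dots,N-1\}.$$

A point common to two of them gives an integer relation whose coefficients have absolute sum at most $2+3(N-1)d\le1/\delta$. By (D.5), there would be $\omega,\omega'\in\Gamma$ with

$$y(\omega)-y(\omega')=3\sum_{i=1}^d(n_i'-n_i)\,y(\omega_i).$$

The left side has coordinates in $[-2,2]$, which forces $n_i'=n_i$ for all $i$. Thus the translates are disjoint.

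They all lie in $\Gamma_{3Nd}$, so $N^de^{-T}\le6NdT$. By (D.1), this implies $e^T\le6dT\le6T^2$, which is false for $T\ge10$.

**Step 4: polynomial approximation.** For $j\in J$, let $\pi_{j,a}=\mathbb P(\xi_j=a)$ and

$$F_j(y)=\frac{\sum_a\pi_{j,a}\,a\,e^{\mathrm iy_{j,a}}}{\sum_a\pi_{j,a}\,e^{\mathrm iy_{j,a}}}.$$

Let $P_j$ be its Taylor polynomial of total degree $d$ at $y=0$, and write $F=(F_j)_{j\in J}$ and $P=(P_j)_{j\in J}$. By Step 3, the restriction of $P$ to $\mathcal Y$ has at most $\binom{2d}d\le4^d$ monomials. Its values therefore lie in a subspace of $\mathbb C^J$ of dimension at most $4^d$.

Fix $\omega\in\Gamma$ and a complex number $z$ with $|z|\le1/(4\delta)=Nd$. Put $Y=y_{j,\xi_j}(\omega)$, and let $Y'$ be an independent copy. Then

$$F_j(zy(\omega))=\frac{\mathbb E[\xi_je^{\mathrm izY}]}{\mathbb E[e^{\mathrm izY}]}.$$

Since $|zY|\le1/4$, the denominator has modulus at least $2-e^{1/4}$. By Cauchy–Schwarz, the numerator has modulus at most

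$$2^{-1/2}\|e^{\mathrm izY}-e^{\mathrm izY'}\|_{L^2}\le2^{-1/2}e^{1/4}|z|\,\|Y-Y'\|_{L^2}\le\frac\pi2e^{1/4}|z|\,\nu_j(\omega).$$

The last step uses $|Y-Y'|\le\frac\pi2|e^{\mathrm iY}-e^{\mathrm iY'}|$. It follows that $|F_j(zy(\omega))|\le3|z|\nu_j(\omega)$.

By Cauchy's estimate, the coefficient of $z^s$ has modulus at most $3\nu_j(\omega)(Nd)^{1-s}$. Summing over $s>d$, and using (D.1) and $\nu(\omega)\le T$, we obtain

$$\|F(y(\omega))-P(y(\omega))\|_2\le6Te^{-2T},\qquad\|F(y(\omega))\|_2\le3T.\tag{D.6}$$

For $\omega\in\Gamma$ and $j\in J$, we have $g_j(\omega)=\psi_j(\omega)F_j(y(\omega))$. By (A.1), $M(\omega)_{JJ}$ differs from $\psi(\omega)F(y(\omega))F(y(\omega))^T$ by a diagonal matrix. The matrix

$$L=\int_\Gamma\hat f(\omega)\,\psi(\omega)\,P(y(\omega))\,F(y(\omega))^Td\omega$$

has rank at most $4^d$. By (D.3) and (D.6), there is a complex diagonal matrix $D$ such that

$$\|H(\beta)_{JJ}-D-L\|_2\le8e^{-T}+18T^2e^{-2T}\le\epsilon.$$

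Taking real parts does not increase the error, and at most doubles the rank. The rows and columns outside $J$ can be reproduced exactly with additional rank $2|[p]\setminus J|$. Hence

$$\mathsf k_\epsilon(H(\beta))\le2\cdot4^d+2|[p]\setminus J|,$$

and (D.4) completes the proof. ∎

### D.3 Proof of Theorem 4.2(ii)

Let $q$ be an odd positive integer, and let $\mathcal V$ be the family of $q$-element subsets of $[2q]$. Its size $m$ satisfies $2^q\le m\le4^q$. Take $p=2m$ independent random signs, labeled $\xi_v$ and $\xi_v'$ for $v\in\mathcal V$.

Let $\gamma_1,\dots,\gamma_{2q}$ be real numbers that are linearly independent over $\mathbb Q$. Give both $\xi_v$ and $\xi_v'$ the coefficient $\Lambda\sum_{i\in v}\gamma_i$. Then

$$\langle x,\beta\rangle=\Lambda\sum_{i=1}^{2q}\gamma_iZ_i,\qquad Z_i=\sum_{v\ni i}(\xi_v+\xi_v')\in\mathbb Z.$$

As $\Lambda\to\infty$, the block of $H(\beta)$ between the unprimed and primed variables converges to the matrix $G$ with entries

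$$G_{vw}=\tfrac14\mathbb E[\xi_v\xi_w'\mathbf 1\{Z=0\}].$$

For $\theta\in[-\pi,\pi]^{2q}$, write $\theta_v=\sum_{i\in v}\theta_i$. Fourier inversion of the indicator gives, for every unit vector $a\in\mathbb R^{\mathcal V}$,

$$-a^TGa=\frac1{4(2\pi)^{2q}}\int\Big(\sum_va_v\sin\theta_v\prod_{w\ne v}\cos\theta_w\Big)^2d\theta.$$

Restrict the integral to the cube $[-\delta,\delta]^{2q}$, where now $\delta=4^{-q}$. On this cube, $|\theta_v|\le1/4$ and $\prod_w\cos^2\theta_w\ge1-mq^2\delta^2\ge1/2$. With $\theta$ uniform on the cube, we obtain

$$-a^TGa\ge\frac18\Big(\frac\delta\pi\Big)^{2q}\,\mathbb E\Big(\sum_va_v\tan\theta_v\Big)^2.\tag{D.7}$$

The functions $s_v=\prod_{i\in v}\operatorname{sign}\theta_i$ are orthonormal. If $w\ne v$, some index lies in $v\setminus w$, so $\mathbb E[s_v\tan\theta_w]=0$.

For $w=v$, condition on the moduli $|\theta_i|=r_i$. Applying the fundamental theorem of calculus in each variable shows that the conditional expectation of $s_v\tan\theta_v$ equals

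$$2^{-q}\int_{\prod_{i\in v}[-r_i,r_i]}\tan^{(q)}\Big(\sum_{i\in v}z_i\Big)dz\ \ge\ \prod_{i\in v}r_i.$$

The inequality holds because, for odd $q$, the function $\tan^{(q)}$ is even, its Taylor coefficients are nonnegative, and $\tan^{(q)}(0)$ is a positive integer. Hence $\mathbb E[s_v\tan\theta_v]\ge(\delta/2)^q$.

By Bessel's inequality, the expectation in (D.7) is at least $(\delta/2)^{2q}$. Therefore

$$\sigma_m(G)\ge\frac18\Big(\frac{\delta^2}{2\pi}\Big)^{2q}>2^{-8q^2-6q-3}\ge2^{-17q^2}.$$

Given $\epsilon\le2^{-17}$, take the largest odd $q$ with $2^{-17q^2}\ge\epsilon$. Then $q\ge c\sqrt{\log(1/\epsilon)}$. For sufficiently large finite $\Lambda$, Lemma B.1(4) gives $\mathsf k_\epsilon(H(\beta))\ge m\ge2^q$. ∎

### D.4 Proof of Theorem 4.3

Here constants may depend on $K$, $R$ and $f$, and $T,b,\eta,k$ are as in Section 3. By independence, $\langle v,x\rangle$ satisfies the bound (3.2) for every unit vector $v$. In particular, its moments up to order four are bounded by $C$.

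**Step 1: replacing $f$ by $f_\epsilon$.** Poisson summation gives

$$\eta\sum_{l\in\mathbb Z}\hat f(l\eta)e^{\mathrm il\eta w}=\sum_{s\in\mathbb Z}f(w+2sb).$$

By (2.2), the terms with $|l|>k$ contribute at most $\epsilon$. If $|w|\le b$, the terms with $s\ne0$ contribute at most $2e^{-b}/(1-e^{-2b})\le3\epsilon$. Also $|f_\epsilon|\le(\eta+2)/\pi\le2$ everywhere, because $\eta\le\pi$. Thus

$$|f(w)-f_\epsilon(w)|\le4\epsilon+3\cdot\mathbf 1\{|w|>b\}.$$

For $\beta\in B_p(R)$, we have $\mathbb P(|\langle x,\beta\rangle|>b)\le2\epsilon^2$. By Cauchy–Schwarz,

$$\big\|H(\beta)-\mathbb E[xx^Tf_\epsilon(\langle x,\beta\rangle)]\big\|_2\le C\epsilon.\tag{D.8}$$

Since $k\le CT^2$, part (i) follows from Lemma 3.1 after rescaling $\epsilon$.

**Step 2: estimating the marginals.** Let $\Delta=\sqrt{\log(n)/|S|}\le1$ and $s_0=R(\log n+\pi)$. Every frequency $\omega$ in (3.3) satisfies $|\omega\beta_j|\le s_0$. Let $\chi_j$ and $\tilde\chi_j$ be the characteristic functions of the $j$-th coordinates of $x$ and $\tilde x$, and put

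$$A_j(s)=\frac1{|S|}\sum_{i\in S}x_{ij}^2e^{\mathrm isx_{ij}}.$$

Take a grid in $[-s_0,s_0]$ that contains zero and has mesh $n^{-2}$. By (B.1), sub-gaussian tail bounds and a union bound, the following hold with probability at least $1-n^{-2}$, for all $j$ and all grid points $s$:

$$|A_j(s)+\chi_j''(s)|\le C\Delta,\qquad|\bar x_j|\le C\Delta,\qquad\max_{i\le n}|x_{ij}|\le C\sqrt{\log n}.\tag{D.9}$$

On this event $A_j+\chi_j''$ is $C\log^{3/2}n$-Lipschitz, so the first bound extends to all of $[-s_0,s_0]$.

We have

$$-\tilde\chi_j''(s)=e^{-\mathrm is\bar x_j}\frac1{|S|}\sum_{i\in S}(x_{ij}-\bar x_j)^2e^{\mathrm isx_{ij}}.$$

Since $A_j(0)\le C$, this differs from $A_j(s)$ by at most $C\Delta(1+|s|)$. Both $\chi_j$ and $\tilde\chi_j$ have value one and derivative zero at the origin. Integrating twice therefore gives

$$|\tilde\chi_j^{(a)}(s)-\chi_j^{(a)}(s)|\le C\Delta(1+|s|)\,|s|^{2-a},\qquad a=0,1,2,\quad|s|\le s_0.\tag{D.10}$$

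In addition, both functions are bounded by one, their first derivatives by $C|s|$, and their second derivatives by $C$.

In (A.1), we have $\psi_j=\chi_j(\omega\beta_j)$, $g_j=-\mathrm i\chi_j'(\omega\beta_j)$ and $h_j=-\chi_j''(\omega\beta_j)$. Replace these factors by their estimates one at a time, using (D.10) and $\sum_j\beta_j^2\le R^2$. A diagonal entry changes by at most $C\Delta(1+|\omega|)^3$. The off-diagonal entry $(j,l)$ changes by at most $C\Delta(1+|\omega|)^5|\beta_j\beta_l|$.

The matrix therefore changes by at most $C\Delta(1+|\omega|)^5$ in spectral norm. By (2.2), $\eta\sum_l|\hat f(l\eta)|(1+|l\eta|)^5\le C$. Together with (D.8), this gives

$$\sup_{\beta\in B_p(R)}\|\tilde H(\beta)-H(\beta)\|_2\le C(\epsilon+\Delta).\tag{D.11}$$

**Step 3: the sample Hessian.** For a unit vector $v$, (2.1) and Hölder's inequality give

$$|v^T(H(\beta)-H(\beta'))v|\le e\,\mathbb E\big[\langle v,x\rangle^2|\langle x,\beta-\beta'\rangle|\big]\le C\|\beta-\beta'\|_2.\tag{D.12}$$

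On the event (D.9), we have $\max_i\|x_i\|_2\le C\sqrt{p\log n}\le C\sqrt n$, so $\nabla^2\ell$ is $Cn^{3/2}$-Lipschitz.

Apply (B.1) to $\langle v,x_i\rangle^2f(\langle x_i,\beta\rangle)$, with $v$ in a $1/4$-net of the unit sphere and $\beta$ in an $n^{-2}$-net of $B_p(R)$. There are at most $e^{Cp\log n}$ such pairs. Outside a further event of probability $n^{-2}$, the union bound and the two Lipschitz estimates give

$$\sup_{\beta\in B_p(R)}\|\nabla^2\ell(\beta)-H(\beta)\|_2\le C\sqrt{p\log(n)/n}.\tag{D.13}$$

**Step 4: the iteration.** By Cauchy–Schwarz, there is $a=a(K,R)$ such that

$$\mathbb E\big[\langle v,x\rangle^2\mathbf 1\{|\langle x,\beta\rangle|>a\}\big]\le\tfrac12$$

for all unit vectors $v$ and all $\beta\in B_p(R)$. Hence $H(\beta)\succeq\lambda I$, where $\lambda=\frac12\min_{|w|\le a}f(w)>0$. If $c$ is small enough, (D.11) gives $\tilde H(\beta)\succeq\frac\lambda2I$ on the ball.

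Put $e_t=\hat\beta^t-\beta_*$. Since $\nabla\ell(\beta_*)=0$,

$$e_t-\tilde H(\hat\beta^t)^{-1}\nabla\ell(\hat\beta^t)=\tilde H(\hat\beta^t)^{-1}\int_0^1\big[\tilde H(\hat\beta^t)-\nabla^2\ell(\beta_*+se_t)\big]e_t\,ds.$$

By (D.11), (D.12) and (D.13), the matrix in brackets has norm at most $C\varrho+C\|e_t\|_2$. Projection onto $B_p(R)$ does not increase the distance to $\beta_*$. We conclude that

$$\|e_{t+1}\|_2\le C\varrho\|e_t\|_2+C\|e_t\|_2^2,$$

which is (1.3). ∎
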